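# Flow or Linear Program: A Dichotomy for Optimal Transport with Semialgebraic Group Regularizers of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization is the usual way to impose structure on an optimal transport (OT) plan. With an entrywise regularizer, such as entropy or the squared 2-norm, the problem is a convex network flow and can be solved to inverse-polynomial accuracy in almost-linear time. This theory does not cover regularizers that couple several entries. In this paper, we consider continuous convex penalties acting on groups of a fixed size, with one weight per group and column. We attach to each penalty a geometric constant, its *obliqueness*. If the obliqueness is finite, we solve the problem in almost-linear time. If it is infinite and the penalty is semialgebraic, we show that the problem is as hard as general linear programming, under nearly-linear-time reductions. Group lasso plus entropy falls on the easy side. Group lasso plus the squared 2-norm, the variant that produces exactly group-sparse plans, falls on the hard side. For that regularizer, hardness also holds with two large classes, any fixed regularization parameters, and the squared Euclidean cost in $\mathbb R^3$.

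## 1 Introduction

Regularization was popularized in OT as a computational device (Cuturi, 2013), but it also expresses what a good plan should look like. In domain adaptation, source points carry labels, and each target should receive mass from few classes. Courty et al. (2017) encouraged this by adding a group-lasso term to the entropy. Their plans have no exact zeros. Blondel, Seguy and Rolet (2018) obtained exact group sparsity by replacing the entropy with the squared 2-norm. More generally, they showed that every strongly convex column regularizer has a smooth dual, to which gradient methods apply.

In that framework all regularizers look alike, and the resulting iteration bounds are polynomial in $1/\varepsilon$. Entrywise regularizers have since turned out to be much easier. With entropy or the squared 2-norm, any inverse-polynomial accuracy can be reached in time almost linear in the size of the cost matrix (Chen et al., 2022). This raises a basic question: which structured regularizers keep OT as easy as a network flow?

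**Our contributions.** We answer this question for all continuous convex semialgebraic penalties on groups of a fixed size, when the weight of the penalty may vary with the group and the column.

The answer depends on the sublevel sets of the penalty plus a linear function. If these sets are uniformly comparable to the convex hull of their chords in the directions $e_p$ and $e_p-e_q$, we give an almost-linear-time algorithm (§3). This part does not need semialgebraicity.

Next, we show that in every other case the problem encodes arbitrary linear programs with logarithmic overhead (§4). There is therefore no intermediate regularizer. In particular, every Lipschitz semialgebraic penalty with a group-lasso-type kink at the origin is hard.

Finally, we treat the group-sparse problem of Blondel et al. exactly as they posed it, with probability histograms and a single regularization strength (§5). With two classes, it is hard for point clouds in $\mathbb R^3$. With general costs, an $m\times n$ instance encodes a dense linear program of comparable dimensions.

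These are worst-case results at inverse-polynomial accuracy. The algorithm is not meant for practical use, and the hardness results are reductions, not unconditional lower bounds.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_k$ for the standard basis of $\mathbb R^k$. We set
$$\triangle:=\Big\{y\in\mathbb R^k_+:\sum_{p=1}^k y_p\le1\Big\}.$$
A point $y\in\triangle$ has the extra coordinate $y_0:=1-\sum_{p\ge1}y_p$, and a direction $x\in\mathbb R^k$ has the extra coordinate $x_0:=-\sum_{p\ge1}x_p$. The support of a direction is taken in $\{0,\dots,k\}$. We write "poly" for a quantity bounded by a fixed power of the input size. Constants may depend on $k$ and on the penalty.

## 2 Background

**Group-regularized transport.** Fix $k$ and a continuous convex function $\omega:\triangle\to\mathbb R$. The rows of a plan $T\in\mathbb R_+^{m\times n}$ are partitioned into ordered groups of size $k$. A *block* is a pair $(G,j)$ of a group and a column, and $t_{G,j}\in\mathbb R^k$ is the corresponding part of $T$.

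**Definition 1** (Group-regularized OT). *An instance consists of marginals $a\in\mathbb R^m_+$ and $b\in[0,1]^n$, and of a list of $N$ blocks covering all rows and columns. Each listed block has a cost $c_{G,j}\in\mathbb R^k$ and a weight $\gamma_{G,j}\ge0$. Plans vanish outside the listed blocks, and the instance is promised to be feasible. We set*
$$\mathrm{OT}_\omega:=\min_{T\ge0,\ T\mathbf 1=a,\ T^\top\mathbf 1=b}\ \sum_{(G,j)}\langle c_{G,j},t_{G,j}\rangle+\gamma_{G,j}\,\omega(t_{G,j}).$$
*An $\varepsilon$-solution is a plan with blocks in $\triangle$, objective at most $\mathrm{OT}_\omega+\varepsilon$, and $\|T\mathbf 1-a\|_1+\|T^\top\mathbf 1-b\|_1\le\varepsilon$.*

The usual dense problem between probability histograms is the case where all $N=mn/k$ blocks are listed and the weights are equal. Entrywise regularization is the case $k=1$.

Throughout, input numbers are rationals with $O(\log N)$ bits and $1/\mathrm{poly}\le\varepsilon\le1$. We count arithmetic operations on numbers of polylogarithmic length, and evaluations of $\omega$ to accuracy $1/\mathrm{poly}$. We call $\omega$ *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients.

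**Linear programming.** Our benchmark is the following problem.

**Definition 2** (LP). *We are given a matrix $Q$ and a vector $w$ with polynomially bounded integer entries, and an accuracy $\delta\ge1/\mathrm{poly}$. It is promised that $Qz=w$ for some $z\in[0,1]^d$. The task is to find $z\in[0,1]^d$ with $\|Qz-w\|_\infty\le\delta$. The size $L$ is the number of nonzero entries of $Q$ plus its dimensions.*

Linear optimization with polynomially bounded data and solutions reduces to this form by scaling, slack variables and binary search. To our knowledge, no algorithm for it runs in time $L^{1+o(1)}$, or even $L^{2+o(1)}$.

**Convex analysis.** For $s\in\mathbb R^k$ and $h>0$, the *section* of $\omega$ with slope $s$ and height $h$ is
$$S(s,h):=\Big\{y\in\triangle:\ \omega(y)-\langle s,y\rangle\le\min_\triangle\big(\omega-\langle s,\cdot\rangle\big)+h\Big\}.$$
It is the set of $h$-optimal solutions of the small problem that defines the conjugate of $\omega$. Write $D(s,h):=S(s,h)-S(s,h)$. Contracting towards a minimizer gives
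$$D(s,th)\subseteq t\,D(s,h)\qquad(t\ge1).\tag{1}$$

## 3 Aligned sections ↔ Network flows

A network flow can change a block in two basic ways. It can change one entry, or it can move mass between two entries. Let
$$\mathcal E:=\{e_p\}_{p}\cup\{e_p-e_q\}_{p<q}.$$
We call the multiples of these vectors *elementary*. They are the directions whose support has at most two elements.

**Definition 3** (Obliqueness). *For a convex body $S$, let $Z(S)$ be the convex hull of the elementary vectors in $S-S$. The obliqueness of $S$ is the least $K$ such that $S-S\subseteq K\,Z(S)$. The obliqueness $K(\omega)\in[1,\infty]$ is the supremum of this number over all sections of $\omega$.*

Sections of bounded obliqueness may be arbitrarily thin, but only in ways that elementary directions can describe. No smoothness or strong convexity is implied.

### 3.1 An almost-linear-time algorithm

**Theorem 1** (Finite obliqueness is easy). *Fix $k$ and a continuous convex $\omega$ with $K(\omega)<\infty$. An $\varepsilon$-solution of $\mathrm{OT}_\omega$ can be computed deterministically in time $N^{1+o(1)}$.*

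The proof is in Appendix A.2. We smooth each block through the Gibbs measure of its penalty at temperature $h$. The covariance of that measure has the shape of a section of height $h$. Finite obliqueness then says that the local norm of the smoothed problem is comparable to a shortest-path norm on a small graph. Descent directions can thus be found as cycles, using a dynamic graph data structure.

### 3.2 Examples

Write $\nabla^2_x\omega(y):=\omega(y+x)+\omega(y-x)-2\omega(y)$ for the second difference.

**Proposition 1** (A test for finite obliqueness). *Suppose that $\nabla^2_{x'}\omega(y)\le\Theta\,\nabla^2_x\omega(y)$ whenever $y\pm x\in\triangle$ and $|x'_p|\le|x_p|$ for $p=0,\dots,k$. Then $K(\omega)\le2k(\Theta+1)$. The hypothesis holds for the following functions and for their nonnegative combinations:*

1. *$\sum_{p=0}^k\omega_p(y_p)$, with each $\omega_p$ continuous and convex;*
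2. *strongly convex functions with Lipschitz gradient;*
3. *$\|y\|^\alpha$, for $\alpha>1$;*
4. *$\sum_{p\ge1}y_p\log y_p+\mu\|y\|$, for $\mu\ge0$.*

The proof is in Appendix A.3.

## 4 Oblique sections ↔ Linear programs

We now turn to the remaining penalties.

**Theorem 2** (Infinite obliqueness is hard). *Fix $k$ and a continuous convex semialgebraic $\omega$ with $K(\omega)=\infty$. An instance of LP of size $L$ reduces, in time $L\,\mathrm{polylog}\,L$, to finding an $\varepsilon$-solution of one instance of $\mathrm{OT}_\omega$. That instance has $O(L\log L)$ blocks, weights in $\{0,1\}$, and $\varepsilon\ge1/\mathrm{poly}$.*

The proof is in Appendix A.5. Its main step shows that a very oblique section, once intersected with a suitable box, is a needle along which at least three coordinates move in fixed proportions. A block confined to this needle is a variable that can enter three equations, whereas a network edge enters only two. Three occurrences are enough to encode any linear program.

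**Corollary 1** (Dichotomy). *Assume that LP cannot be solved in time $L^{1+o(1)}$. For fixed $k$ and a continuous convex semialgebraic $\omega$, the problem of Definition 1 can be solved in time $N^{1+o(1)}$ if and only if $K(\omega)<\infty$.*

The condition $K(\omega)<\infty$ is a first-order sentence over the reals, so it can be decided from a formula for $\omega$.

Group sparsity is usually obtained from a kink at the origin, which makes the entries of a block vanish together. Such a kink forces infinite obliqueness.

**Proposition 2** (Kinks are oblique). *Suppose that $\omega$ is Lipschitz and that its directional derivative $y\mapsto\omega'(0;y)$ is not linear on $\mathbb R^k_+$. Then $K(\omega)=\infty$.*

The proof is in Appendix A.3. Table 1 collects some consequences.

**Table 1.** Complexity of $\mathrm{OT}_\omega$ for fixed $k\ge2$ and fixed $\mu>0$.

| Regularizer | $\omega(y)$ | Complexity |
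|---|---|---|
| Squared 2-norm | $\frac12\Vert y\Vert^2$ | almost linear (known) |
| Exclusive lasso | $\Vert y\Vert_1^2$ | almost linear |
| Entropy + group lasso | $\sum_p y_p\log y_p+\mu\Vert y\Vert$ | almost linear |
| Squared 2-norm + group power | $\frac12\Vert y\Vert^2+\mu\Vert y\Vert^\alpha$, $\alpha>1$ | almost linear |
| Squared 2-norm + group lasso | $\frac12\Vert y\Vert^2+\mu\Vert y\Vert$ | LP-hard |
| Pure group norms | $\Vert y\Vert$ or $\Vert y\Vert_\infty$ | LP-hard |

## 5 Application to group-sparse transport

Theorem 2 uses many groups and switches the penalty off on some blocks. Neither is needed for the regularizer of Blondel et al. Consider their problem
$$\min_{T\ge0,\ T\mathbf 1=a,\ T^\top\mathbf 1=b}\ \langle T,C\rangle+\gamma\Big(\tfrac12\|T\|^2+\mu\sum_j\sum_G\|t_{G,j}\|\Big).\tag{2}$$
Here $a$ and $b$ are probability vectors, all entries are allowed, and the groups $G$ are classes of arbitrary size. An $\varepsilon$-solution is a nonnegative matrix whose marginal error and excess objective are at most $\varepsilon$.

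**Theorem 3** (Two classes suffice). *Fix rationals $\gamma,\mu>0$. An instance of LP of size $L$ with an $r\times d$ matrix reduces to finding a $1/\mathrm{poly}$-solution of one instance of (2) with two classes. That instance can be chosen of either of the following types.*

1. *The cost matrix has size $(r+3)\times(2d+1)$. The reduction takes time $rd\,\mathrm{polylog}\,L$.*
2. *The cost is the squared Euclidean distance between two sets of $O(L\log L)$ weighted points in $\mathbb R^3$. The reduction takes time $L\,\mathrm{polylog}\,L$.*

The proof is in Appendix A.6. For $\mu=0$, problem (2) can be solved in time $(mn)^{1+o(1)}$. The same bound for any fixed $\mu>0$ would solve all dense linear programs in almost-linear time. Even if it held only for three-dimensional data, such as labelled color histograms, it would solve LP in time $L^{2+o(1)}$.

## 6 Related work

**Regularized OT.** Entrywise convex regularizers have a general duality theory (Di Marino and Gerolin, 2020), and dual algorithms for the quadratic case converge linearly under suitable assumptions (González-Sanz et al., 2026). For problem (2), Ida et al. (2023) speed up the gradient computation by screening blocks. We know of no earlier classification of group regularizers by complexity.

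**Flow algorithms.** Chen et al. (2022) minimize edge-separable convex costs by an interior point method whose steps are minimum-ratio cycles. We follow that scheme and use the data structure of Chen et al. (2024). Our smoothing adapts the entropic barrier of Bubeck and Eldan (2015). The idea of replacing small local matrices by graph Laplacians comes from finite-element preconditioning (Boman et al., 2008). Particular nonseparable objectives have been reduced to flows before, including decomposable submodular functions (Axiotis et al., 2021) and mixed-norm multicommodity flows (Chen and Ye, 2024). Finite obliqueness can be viewed as an approximate relative of the exchange axiom of discrete convex analysis (Murota, 2003).

**Hardness and dichotomies.** Itai (1978) encoded linear programs as flows with equality constraints between edges. Ding et al. (2022) made this reduction nearly linear and robust to errors. Related results cover structured linear systems (Kyng and Zhang, 2017) and LP relaxations (Průša and Werner, 2019). Our normal form in Appendix A.4 is of this kind. What is new is the extraction of a gadget from *every* penalty that the algorithm does not cover. Corollary 1 has the form of the dichotomies for constraint satisfaction (Schaefer, 1978; Thapper and Živný, 2016), but it separates problems inside polynomial time.

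## 7 Conclusion

For semialgebraic penalties on groups of a fixed size, one geometric constant determines whether regularized OT can be solved in almost-linear time or is as hard as linear programming. Entrywise sparsity is compatible with almost-linear time. The kink that produces exact group sparsity is not, unless all linear programs can be solved that fast. It remains open to classify penalties when the group size grows, or when all weights must be equal. It is also open whether Theorem 3 holds in the plane.

# Appendix

## A Proofs

### A.1 Tools

**Fact 1** (Minimum-ratio cycle solver; Chen et al., 2024). Consider a multigraph with $E$ edges, carrying lengths $\ell_e>0$, gradients $g_e$ and a flow. Let $q,\Gamma,\zeta>0$ be parameters. Assume that the lengths, the parameters, their inverses and the gradients are polynomially bounded. Write $|\lambda|_\ell:=\sum_e\ell_e|\lambda_e|$. There are $\kappa=E^{-o(1)}\le1$ and a deterministic data structure that supports the following operations.

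- Change the length and gradient of an edge.
- Read the flow on an edge. This is the dynamic-tree lookup by which the solver returns flow values.
- Take a step. A step either certifies that $\langle g,\lambda\rangle\ge-(q/\kappa)|\lambda|_\ell$ for every circulation $\lambda$, or adds to the flow a circulation with $\langle g,\lambda\rangle=-\Gamma\le-q|\lambda|_\ell$ and reports a set of edges.

While an edge keeps its length and is not reported, its flow moves by at most $2\zeta/\ell_e$. In $t$ steps, at most $E^{o(1)}t\Gamma/(q\zeta)$ edges are reported. The total time is $E^{o(1)}$ times the number of edges, operations and reports.

**Fact 2** (Log-concave measures). Let $W:\mathbb R^k\to\mathbb R$ be convex, with $\min W=0$ and $e^{-W}$ integrable. Let $\bar y$ and $\Sigma$ be the mean and covariance of the law proportional to $e^{-W}$. Put $|x|:=(x^\top\Sigma^{-1}x)^{1/2}$ and $S:=\{W\le1\}$. There is $A_0\ge1$, depending only on $k$, such that:

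- (a) $\{|x|\le1/A_0\}\subseteq S-S\subseteq\{|x|\le A_0\}$, and $\int e^{-W}$ is within a factor $A_0$ of $\operatorname{vol}S$;
- (b) $W(y)\ge|y-\bar y|/A_0-A_0$ for all $y$;
- (c) $W(y)\le A_0$ whenever $|y-\bar y|\le1/9$.

For (a) and (b), place $S$ between the Euclidean balls of radii $1$ and $k$ by John's theorem. Then $W\le1$ on the unit ball, and $W(y)\ge\|y\|/(2k)-2$ by convexity. So $\bar y$ is bounded, and the integral and $\Sigma$ are bounded above and below. Part (c) follows from Theorem 5.14 of Lovász and Vempala (2007).

**Fact 3** (Self-concordance). A centered real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015). Hence the log-Laplace transform of a log-concave density is self-concordant, and so is its conjugate $B$ (Nesterov and Nemirovskii, 1994). Let $\|x\|_y:=(x^\top\nabla^2B(y)x)^{1/2}$, with dual norm $\|\cdot\|_y^*$. If $\|x\|_y\le1/2$, then the norms at $y$ and $y+x$ agree within a factor $2$, and
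$$\|\nabla B(y+x)-\nabla B(y)\|^*_y\le2\|x\|_y,\qquad B(y+x)\le B(y)+\langle\nabla B(y),x\rangle+\|x\|_y^2 .$$

**Fact 4** (Sample points; Basu et al., 2006, Chapters 13–14). Consider a first-order formula over the reals with a bounded number of variables and polynomials, bounded degrees, and integer coefficients of $O(\log R)$ bits. In time $\mathrm{polylog}\,R$ one can decide whether it has a solution. If it does, one can compute an algebraic solution of bounded degree and bit size $O(\log R)$. The nonzero coordinates of that solution have absolute value between $R^{-O(1)}$ and $R^{O(1)}$.

### A.2 Proof of Theorem 1

Index the blocks by $\beta$ and set $f_\beta:=\langle c_\beta,\cdot\rangle+\gamma_\beta\omega$ on $\triangle$. Let $U=\mathrm{poly}$ bound every $|f_\beta|$. The sections of $f_\beta$ are sections of $\omega$ or of the zero function. By Proposition 1, their obliqueness is at most $K_0:=\max\{K(\omega),4k\}$.

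**Removing the domain.** Let $M:=2(2NU+1)/\varepsilon$, and define on $\mathbb R^k$
$$F_\beta(y):=\min\Big\{f_\beta(y')+M\sum_{r\in\mathcal E}|\lambda_r|:\ y'\in\triangle,\ y=y'+\sum_{r\in\mathcal E}\lambda_rr\Big\}.$$
This function is convex and $M$-Lipschitz for the 1-norm. It differs by at most poly from $M\|y\|_{\mathcal E}$, where $\|\cdot\|_{\mathcal E}$ is the norm with unit ball $\operatorname{conv}(\pm\mathcal E)$.

Call a family $Y=(y_\beta)$ *balanced* if its row and column sums are $a$ and $b$, with no sign constraint. Let $P(Y):=\sum_\beta F_\beta(y_\beta)$, and let $P^\star\le\mathrm{OT}_\omega$ be its minimum over balanced families.

It suffices to find a balanced $Y$ with $P(Y)\le P^\star+\varepsilon/2$. Indeed, decompose each $y_\beta$ as above, within $\varepsilon/(2N)$ of optimally. Then $\sum_\beta f_\beta(y'_\beta)+M\|\lambda\|_1\le\mathrm{OT}_\omega+\varepsilon$. Hence $\|\lambda\|_1\le\varepsilon/2$, and the blocks $y'_\beta$ form an $\varepsilon$-solution.

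The sections of $F_\beta$ still have bounded obliqueness. Take a slope $\sigma$ with $|\langle\sigma,r\rangle|<M$ for all $r\in\mathcal E$. Let $S_F$ and $S_f$ be the sections of $F_\beta$ and $f_\beta$ with this slope and height $h$. Let $y^\star$ minimize $f_\beta-\langle\sigma,\cdot\rangle$, and put $J_r:=\{\lambda:M|\lambda|-\lambda\langle\sigma,r\rangle\le h\}$. Then
$$S_f\subseteq S_F,\qquad y^\star+J_rr\subseteq S_F,\qquad S_F\subseteq S_f+\sum_{r}J_rr .$$
So $S_F$ has obliqueness at most $K_0+|\mathcal E|$.

**The graph.** Its nodes are the rows and the columns. A block $(G,j)$ has one edge for each $r\in\mathcal E$. The edge for $e_p$ joins the $p$-th row of $G$ to column $j$. The edge for $e_p-e_q$ joins the $p$-th and $q$-th rows of $G$. Adding $\sum_r\lambda_{\beta,r}r$ to every $y_\beta$ preserves balance exactly when $\lambda$ is a circulation. Since the instance is feasible, routing on a spanning forest gives a polynomially bounded balanced starting point.

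**Smoothing.** Fix a temperature $h$ between $1/\mathrm{poly}$ and poly, and drop the index $\beta$. Define
$$\Lambda(s):=\log\int_{\mathbb R^k}e^{\langle s,y\rangle-F(y)/h}\,dy,\qquad B:=\Lambda^*.$$
The domain of $\Lambda$ is the bounded open set $\{s:h|\langle s,r\rangle|<M\ \forall r\in\mathcal E\}$, and $\Lambda$ tends to infinity at its boundary. So $B$ is finite on $\mathbb R^k$.

Let $W_s$ be $F/h-\langle s,\cdot\rangle$ minus its minimum. The set $S_s:=\{W_s\le1\}$ is a section of $F$. Since $F$ is Lipschitz, it contains a ball of radius $1/\mathrm{poly}$. By Fact 2(a), for all $s$ and $y$,
$$\Lambda(s)-\langle s,y\rangle=-F(y)/h+W_s(y)+\log\operatorname{vol}S_s+O(1).\tag{3}$$
If $s=\nabla B(y)$, the law proportional to $e^{-W_s}$ has mean $y$ and covariance $\nabla^2B(y)^{-1}$. The norm of Fact 2 is then $\|\cdot\|_y$.

Our potential is $\Phi(Y):=\sum_\beta B_\beta(y_\beta)$. Set $A_1:=A_0^2(K_0+|\mathcal E|)$.

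**Lemma 1** (Properties of the smoothing).

1. *For every $y$, each $x\in\mathbb R^k$ can be written as $\sum_r\lambda_rr$ with $\sum_r|\lambda_r|\,\|r\|_y\le A_1\|x\|_y$.*
2. *If $Y$ is balanced and $P(Y)>P^\star+2A_0Nh$, there is a nonzero balance-preserving direction $(x_\beta)$ with*
$$\sum_\beta\langle\nabla B_\beta(y_\beta),x_\beta\rangle\le-A_0^{-1}\sum_\beta\|x_\beta\|_{y_\beta}.$$
3. *We always have $\Phi(Y)\le P(Y)/h+O(N\log N)$. If $\Phi(Y)\le\mathrm{poly}$, then all $y_\beta$, the Hessians $\nabla^2B_\beta(y_\beta)$ and their inverses are polynomially bounded, and $|\Phi(Y)-P(Y)/h|=O(N\log N)$.*

*Proof.* For 1, let $s=\nabla B(y)$. By Fact 2(a), the vector $x/(A_0\|x\|_y)$ lies in $S_s-S_s\subseteq(K_0+|\mathcal E|)Z(S_s)$. Every elementary vector of $S_s-S_s$ has norm at most $A_0$.

For 2, let $Y^\star$ be a balanced minimizer of $P$ and put $x_\beta:=y^\star_\beta-y_\beta$. Fact 2(b,c) gives
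$$\frac{F_\beta(y_\beta^\star)-F_\beta(y_\beta)}h-\langle\nabla B_\beta(y_\beta),x_\beta\rangle\ge\frac{\|x_\beta\|_{y_\beta}}{A_0}-2A_0 .$$
Now sum over $\beta$.

For 3, take $s=\nabla B(y)$ in (3). By Fact 2(c),
$$B(y)=F(y)/h-\log\operatorname{vol}S_s+O(1),$$
which gives the first claim. Testing the conjugate with $s=\pm Me_p/(2h)$ gives $B(y)\ge M\|y\|_\infty/(2h)-\mathrm{poly}$. So $\Phi(Y)\le\mathrm{poly}$ bounds every $y_\beta$. If $\|x\|_y\le1/9$, Fact 2(c) gives $F(y+x)+F(y-x)\le2F(y)+2A_0h$, which forces $\|x\|\le\mathrm{poly}$. Thus $S_s$ has polynomial diameter. It also contains a ball of radius $1/\mathrm{poly}$, and the remaining claims follow. $\square$

**One phase.** A phase at temperature $h$ starts from a balanced $Y$ with $P(Y)\le P^\star+4A_0Nh$. Set
$$q:=\frac{\kappa}{16A_0A_1},\qquad\tau:=\frac q{100},\qquad\Gamma:=q\tau,\qquad\zeta:=\frac{\tau}{2|\mathcal E|}.$$
Each block stores an *anchor* $\tilde y$ and a vector $\tilde s$ with $\|\tilde s-\nabla B(\tilde y)\|^*_{\tilde y}\le\tau$. Its edge $r$ has gradient $\langle\tilde s,r\rangle$ and a length between $\|r\|_{\tilde y}$ and $2\|r\|_{\tilde y}$.

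We repeat the step of Fact 1 until it returns a certificate. Whenever an edge is reported, we read the current value of its block, make this value the new anchor, and update all edges of the block. Before each step, every block therefore satisfies $\|y-\tilde y\|_{\tilde y}\le\tau$. By Fact 3, the norms at $y$ and $\tilde y$ agree within a factor $2$, and $\|\tilde s-\nabla B(y)\|^*_{\tilde y}\le3\tau$.

A successful step moves the blocks by vectors $x_\beta$ with $\sum_\beta\|x_\beta\|_{\tilde y_\beta}\le\Gamma/q=\tau$. By Fact 3, it changes $\Phi$ by at most
$$-\Gamma+3\tau^2+4\tau^2\le-\Gamma/2 .$$
So $\Phi$ stays polynomially bounded. By Lemma 1(3), the size assumptions of Fact 1 hold throughout, and $\Phi$ decreases by $O(N\log N)$ in total. The phase thus has $O(N\log N/\Gamma)=N^{1+o(1)}$ steps and $N^{1+o(1)}$ reports.

Suppose that $P(Y)>P^\star+2A_0Nh$. Parts 1 and 2 of Lemma 1 give a circulation $\lambda$ such that, with $X:=\sum_\beta\|x_\beta\|_{y_\beta}>0$,
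$$\langle g,\lambda\rangle\le-(A_0^{-1}-6\tau)X\le-\frac{X}{2A_0},\qquad|\lambda|_\ell\le4A_1X .$$
Its ratio is at most $-2q/\kappa$, so no certificate can be returned. The phase therefore ends with $P(Y)\le P^\star+2A_0Nh$, which is the starting condition at temperature $h/2$.

**Updating an anchor.** We show that this takes time $(\tau^{-1}\log N)^{O(1)}=N^{o(1)}$. Given the new anchor $y$, we minimize the self-concordant function $s\mapsto\Lambda(s)-\langle s,y\rangle$ by damped Newton steps. We start from a slope $s$ with $W_s(y)=O(1)$ and $\operatorname{vol}S_s\le\mathrm{poly}$, chosen as follows.

- Within a phase, use the stored $\tilde s$. The point $y$ is within $2\tau$ of the old anchor, hence within $1/9$ of the mean associated with $\tilde s$, and Fact 2(c) applies.
- After halving $h$, use $2\tilde s$. This doubles the function $W$.
- In the first phase, use $s=0$, with $h$ polynomially large.

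By (3), the initial suboptimality is $O(\log N)$. Again by (3), every better slope has a section of polynomial volume, hence of polynomial diameter, at polynomial distance from $y$. So $O(\log N)$ Newton steps suffice, given the mean and covariance at each iterate to relative accuracy a small constant times $\tau$.

These moments are integrals in fixed dimension. The ellipsoid method evaluates $F$, minimizes $W_s$, and rounds $S_s$ within a constant factor, all in polylogarithmic time (Grötschel et al., 1988). In the rounded coordinates, $e^{-W_s}$ is at most $1$, has integral bounded below, and decays exponentially. Its superlevel sets are convex. A grid sum with mesh $\tau^{O(1)}$ over a ball of radius $O(\log(1/\tau))$ therefore gives the required accuracy.

**Proof of the theorem.** Start with a polynomially large $h$, for which the starting condition holds. Halve $h$ after each phase, and stop after a phase with $2A_0Nh\le\varepsilon/2$. There are $O(\log N)$ phases, each taking time $N^{1+o(1)}$. $\square$

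### A.3 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\varphi$ be $\omega-\langle s,\cdot\rangle$ minus its minimum. Every element of $D(s,h)$ has the form $2x$ with $y\pm x\in S(s,h)$. Then $\varphi(y)\le h$ and $\nabla^2_x\omega(y)\le2h$.

Match the positive and negative coordinates of $(x_0,\dots,x_k)$ greedily. This writes $x$ as a sum of at most $k$ elementary vectors $x'$ with $|x'_p|\le|x_p|\le y_p$ for all $p$. Each of them satisfies $y\pm x'\in\triangle$ and
$$\varphi(y+x')+\varphi(y-x')\le2(\Theta+1)h.$$
By (1), $2x'\in2(\Theta+1)D(s,h)$. Summing gives $K(\omega)\le2k(\Theta+1)$.

The hypothesis is preserved by nonnegative combinations, so it remains to check the four examples.

1. A one-dimensional second difference is nondecreasing in the size of the step. So $\Theta=1$.
2. Here $\nabla^2_x\omega(y)$ is comparable to $\|x\|^2$.
3. We have $\|x\|\le\|y\|$. In this range, $\nabla^2_x\omega(y)$ is comparable to $\|y\|^{\alpha-2}\|x\|^2$. To see this, scale to $\|y\|=1$. Use the Hessian for small $x$, and strict convexity and compactness otherwise.
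4. The second difference of the entropy is at least $\sum_{p\ge1}x_p^2/y_p$. That of the norm is at most $\|x\|^2/\|y\|$, which is no larger. With case 1, this gives $\Theta=1+\mu$. $\square$

**Proposition 2.** The function $\nu:=\omega'(0;\cdot)$ is convex, Lipschitz and positively homogeneous, and $\omega-\omega(0)\ge\nu$. It is not affine on the face $\{y\ge0:\|y\|_1=1\}$. By Straszewicz's theorem, its epigraph over this face has an exposed point lying over some $u$ that is not a vertex. So there is $s$ such that $\nu-\langle s,\cdot\rangle\ge0$ on $\mathbb R_+^k$, with equality only on the ray through $u$.

The function $\omega-\omega(0)-\langle s,\cdot\rangle$ is nonnegative, vanishes at $0$, and is $o(t)$ at $tu$. Hence $r_h:=\max\{\|y\|_1:y\in S(s,h)\}$ satisfies $h/r_h\to0$ as $h\to0$. On $S(s,h)/r_h$ we have $\nu-\langle s,\cdot\rangle\le h/r_h$. These sets therefore lie in shrinking neighborhoods of the segment $[0,u]$.

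Since $u$ has two positive entries, it is not elementary. So the elementary chords of $S(s,h)/r_h$ tend to zero in length, while its diameter does not. $\square$

### A.4 A normal form for linear programs

A *colored system* has variables $t_g\in[0,1]$ and equations $\sum_{g\in e}t_g=\theta_e$, with $|e|\le4$ and $\theta_e\in\{0,1,2\}$. Each equation has one of three colors, and no variable occurs in two equations of the same color.

**Lemma 2** (Normal form). *LP reduces in time $L\,\mathrm{polylog}\,L$ to satisfying, within $1/\mathrm{poly}$, a feasible colored system with $O(L\log L)$ variables.*

*Proof.* Introduce two variables fixed to $0$ and $1$. Rewrite each equation of $Qz=w$ so that both sides are combinations of variables with nonnegative integer coefficients. Pad with the zero variable so that the coefficients on both sides sum to the same power of two.

On each side, split the coefficients into powers of two. As long as several terms remain, the smallest coefficient occurs at least twice. Replace two such terms $2^iz+2^iz'$ by $2^{i+1}z''$, where $z''\in[0,1]$ is a new variable constrained by
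$$z+z'+(1-z'')+(1-z'')=2 .$$
Equate the two final variables by an equation of the same form with $z'=z$. In total this gives $O(L\log L)$ equations.

Now replace a variable $z$ with $n_z$ occurrences by a chain $t_0,\dots,t_{2n_z-1}$. Impose $t_i+t_{i+1}=1$, using the first two colors alternately. Even members of the chain equal $z$, and odd members equal $1-z$. Give each occurrence its own member. Give the third color to all other equations, including those that fix the constants.

The system is feasible. Errors in its equations are multiplied by at most a polynomial factor on the way back to $Qz=w$. $\square$

### A.5 Proof of Theorem 2

For directions $x$ and $v$, let $\operatorname{spread}(x/v)$ be the difference between the largest and the smallest ratio $x_p/v_p$ over $p\in\operatorname{supp}v$.

**Lemma 3** (Oblique bodies contain needles). *Let $\eta\in(0,1)$, let $S$ have obliqueness larger than $(4/\eta)^{k-1}$, and put $D:=S-S$. There is $v\in D$ with $|\operatorname{supp}v|\ge3$ such that every $x\in D$ with $|x_p|\le|v_p|$ for $p=0,\dots,k$ satisfies $\operatorname{spread}(x/v)\le\eta$.*

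*Proof.* Suppose not. We show by induction on $i\ge2$ that every $v\in D$ with $|\operatorname{supp}v|\le i$ lies in $(4/\eta)^{i-2}Z(S)$. For $i=2$, this is the definition of $Z(S)$.

Let $|\operatorname{supp}v|=i\ge3$. There is $x\in D$, supported in $\operatorname{supp}v$, whose extreme ratios $\rho_-$ and $\rho_+$ lie in $[-1,1]$ and differ by more than $\eta$. The vectors
$$v':=\tfrac12(\rho_+v-x),\qquad v'':=\tfrac12(x-\rho_-v)$$
lie in $D$ and have smaller support than $v$. Moreover, $v=2(v'+v'')/(\rho_+-\rho_-)$, which completes the induction. The case $i=k+1$ contradicts the hypothesis. $\square$

**Lemma 4** (Rational gadgets). *Let $\omega$ be as in Theorem 2. Given an integer $R\ge2$, one can compute in time $\mathrm{polylog}\,R$ rational vectors $s,y,v$ and rationals $h,\rho>0$, all with $O(\log R)$ bits, such that $|\operatorname{supp}v|\ge3$ and:*

- *(a) $y$ and $y+v$ belong to $S(s,h)$;*
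- *(b) if $y+x\in S(s,Rh)$ and $|x_p|\le|v_p|+\rho$ for $p=0,\dots,k$, then $\operatorname{spread}(x/v)\le1/R$.*

*Proof.* Apply Lemma 3 with $\eta=1/(8R^2)$ to a sufficiently oblique section $S(s,h_1)$. Write the resulting vector as $y''-y'$, with both points in the section. By continuity, the section contains an interior point $z$ of $\triangle$. Put
$$y:=\tfrac12(y'+z),\qquad v:=\tfrac12(y''-y'),\qquad h:=2h_1.$$
Then (a) holds with strict inequalities, and both points are interior to $\triangle$.

Suppose that $y+x\in S(s,Rh)$ and $|x_p|\le|v_p|$ for all $p$. By (1), $x/(2R)\in D(s,h_1)$. Hence $\operatorname{spread}(x/v)\le4R\eta=1/(2R)$.

It follows that (a) and (b) hold for all small $\rho>0$ and all nearby $(s,y,v,h)$ with the same support of $v$. Indeed, a sequence of counterexamples to (b) would have a limit point contradicting the last bound. So, for some support $I$, the set of valid parameters has nonempty interior in the space where $\operatorname{supp}v\subseteq I$.

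For each $I$, consider the statement that a box with a given center and a given positive radius consists of valid parameters. It is a first-order formula of bounded size, in which only the integer $R$ varies. Fact 4 yields such a box, with center bounded by $R^{O(1)}$ and radius at least $R^{-O(1)}$. Round its center to dyadic rationals. $\square$

**Proof of the theorem.** By Lemma 2, it suffices to satisfy a feasible colored system with $n'$ variables within some $\delta'\ge1/\mathrm{poly}$. Apply Lemma 4 with a polynomially bounded $R\ge\max\{n'+1,8/\delta'\}$. Identify the three colors with three indices in $\operatorname{supp}v$.

Let $v_{\min}$ be the least nonzero $|v_p|$, and write $v_p^\pm:=\max\{\pm v_p,0\}$. Let $\varepsilon$ be a small constant times $\min\{h,\rho,\delta'v_{\min}\}$, and put $H:=(n'+1)h/\varepsilon$.

*Rows.* There are three kinds.

- Each variable $g$ has rows $(g,0),\dots,(g,k)$, where $(g,p)$ has mass $y_p+v_p^+$. The last $k$ of them form a group $G_g$.
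- Each equation $e$ of color $p$ has a row of mass $v_p\theta_e+|e|v_p^-$.
- One sink row has the mass that equates the row and column totals.

Every row that is not yet in a group is completed to one by $k-1$ rows of mass zero. Let $e(g,p)$ be the row of the equation of color $p$ containing $g$, or the sink if there is no such equation.

*Columns.* An *arc* between a row and a column is the block containing that entry, with weight $0$, cost $0$ on the entry, and cost $H$ on the other entries.

- Each variable $g$ has a column of mass $1$. It has a block on $G_g$ with weight $1$ and cost $-s$, and an arc to the row $(g,0)$.
- For $p=0,\dots,k$, it also has a column of mass $|v_p|$, with arcs to the rows $(g,p)$ and $e(g,p)$.

The instance has $O(n')$ blocks.

*From a solution to a plan.* Let $t$ solve the system. Let the column of $g$ put mass $y_p+t_gv_p$ on the row $(g,p)$. Let the column of mass $|v_p|$ put $v_p^+-t_gv_p$ on $(g,p)$ and $v_p^-+t_gv_p$ on $e(g,p)$.

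These numbers are nonnegative. All marginal constraints hold, that of the sink by conservation of mass. Let $\varphi_{\min}$ be the minimum of $\omega-\langle s,\cdot\rangle$. By (a) and convexity, $\mathrm{OT}_\omega\le n'(\varphi_{\min}+h)$.

*From a plan to a solution.* Take an $\varepsilon$-solution, and write its weighted block on $G_g$ as $y+x^g$. Each such block costs at least $\varphi_{\min}$, and the total excess is at most $(n'+1)h$. So $y+x^g\in S(s,Rh)$ for every $g$, and the entries of cost $H$ carry total mass at most $\varepsilon$. After deleting that mass, the marginal error is at most $3\varepsilon$.

The two arcs of the column of mass $|v_p|$ therefore carry $v_p^+-x^g_p$ and $v_p^-+x^g_p$, up to $O(\varepsilon)$. Both flows are nonnegative, so $x^g_p$ is within $O(\varepsilon)$ of the segment between $0$ and $v_p$. By (b), $\operatorname{spread}(x^g/v)\le1/R$.

Let $t_g$ be any one of the ratios $x_p^g/v_p$, clipped to $[0,1]$. The row of an equation $e$ of color $p$ gives $\sum_{g\in e}x^g_p=v_p\theta_e+O(\varepsilon)$. Hence
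$$\Big|\sum_{g\in e}t_g-\theta_e\Big|\le\frac4R+O\Big(\frac{\varepsilon}{v_{\min}}\Big)\le\delta'.\qquad\square$$

### A.6 Proof of Theorem 3

We first show that the costs in (2) can prescribe the direction of every block.

Suppose that each pair of a class and a column is given a *shape* $u_{G,j}\ge0$, which is a unit vector or zero. Suppose also that some matrix, whose blocks are nonnegative multiples of their shapes, has marginals $\hat a,\hat b$ and total mass $V\ge1$.

For $\sigma<1/V$, multiply these marginals by $\sigma$. Add a row in the second class and a column, both of mass $1-\sigma V$. Extend the shapes by $1$ at the common entry of this row and column, and by $0$ elsewhere. Choose any costs with
$$c_{ij}=\gamma\mu(1-u_{ij})\ \text{ if }u_{ij}>0,\qquad c_{ij}\ge\gamma\mu(2+1/\mu)\ \text{ otherwise}.\tag{4}$$

**Lemma 5** (Prescribing shapes). *Let $T$ be an $\varepsilon$-solution of this instance, with $\varepsilon\le\sigma^2$. In the original columns, every block of $T/\sigma$ is within $O(V^{3/2}\sigma^{1/2})$ of a nonnegative multiple of its shape.*

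*Proof.* Let $X$ be the mass on entries with $u_{ij}=0$. Let
$$\Xi:=\sum_{G,j}\big(\|t_{G,j}\|-\langle u_{G,j},t_{G,j}\rangle\big),$$
a sum of nonnegative terms. The common entry of the added row and column is at least $1-\sigma V-X-\varepsilon$. So the objective of $T$, divided by $\gamma\mu$, is at least
$$1-\varepsilon+\Big(1+\frac1\mu\Big)X+\Xi+\frac{(1-\sigma V)^2-2(X+\varepsilon)}{2\mu}.$$
For the plan with exact shapes, the same quantity is at most $1+\big((1-\sigma V)^2+\sigma^2V^2\big)/(2\mu)$. Hence $X+\Xi=O(\sigma^2V^2)$.

The squared distance from a block $t$ to the ray of its shape $u$ is $\|t\|^2-\langle u,t\rangle^2\le2\|t\|\,\Xi$. In the original columns, $\|t\|\le2\sigma V$. $\square$

Rounding the costs in the first case of (4) by at most $\varepsilon$ changes objective values by $O(\varepsilon)$. We may therefore take all data rational, with $O(\log L)$ bits.

**Part 1.** Let $U\ge1$ bound the entries of $Q$. Append $d$ zero columns to $Q$ and add the equation $\sum_{j\le2d}z_j=d$. The system remains feasible, with $z_{d+j}=1-z_j$.

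Define probability vectors $\pi_j\in\mathbb R^{r+1}$ by $\pi_{ij}:=(Q_{ij}+U)/(2rU)$ for $i\le r$. The first class has $r+1$ rows of total mass $d$, with $\hat a_i:=(w_i+Ud)/(2rU)$ for $i\le r$. The second class has one row, of mass $d$. Each of the $2d$ columns has mass $1$, and its two shapes are $\pi_j/\|\pi_j\|$ and $1$.

A matrix with these shapes and column sums has columns $(z_j\pi_j,\,1-z_j)$, with $z_j\in[0,1]$. Its row sums are correct exactly when $\sum_jz_j=d$ and $Qz=w$. Errors transfer with a polynomial factor, so Lemma 5 with $\sigma=1/\mathrm{poly}$ proves the claim.

**Part 2.** Start from the colored system of Lemma 2. The first class contains two rows $(g,1)$ and $(g,2)$ of mass $1$ for each variable $g$. The second class contains one row for each equation, and a sink that balances the totals. An equation row has mass $\theta_e$ for colors 1 and 2, and $2(|e|-\theta_e)$ for color 3. Define $e(g,p)$ as in Appendix A.5. Each variable has three columns.

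- One has mass $2$. Its shapes are $(1,1)/\sqrt2$ on the rows $(g,1),(g,2)$, and the unit vector at $e(g,3)$.
- For $p=1,2$, one has mass $1$. Its shapes are the unit vectors at $(g,p)$ and at $e(g,p)$.

If the shapes and marginals are respected, the first column is $(t_g,t_g,2-2t_g)$ and the other two are $(1-t_g,t_g)$. The equation rows then state exactly the colored system. By Lemma 5, it remains only to realize costs of the form (4) in $\mathbb R^3$.

Arrange the rows in *sites*. The rows $(g,1)$ and $(g,2)$ share a site, and every other row has its own. The $l$-th site owns the integers $2l$ and $2l+1$. Give each row $i$ a distinct integer $\xi_i$ owned by its site, and place it at
$$x_i:=(\xi_i,\xi_i^2,\xi_i^3).$$

The shapes of a column $j$ meet at most two sites. Choose two distinct sites $l,l'$ that include them. Let $q_j$ be the polynomial of degree at most three that takes the values (4) at their four integers. In the second case of (4), and at unused integers, we use the value $\gamma\mu(2+1/\mu)$. As in the classical construction of neighborly polytopes, set
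$$P_j(\xi):=M(\xi-2l)(\xi-2l-1)(\xi-2l')(\xi-2l'-1)+q_j(\xi).$$
The product of the four factors is at least $1$ at every other integer, and $|q_j(\xi_i)|\le\mathrm{poly}$. So for one polynomially large $M$, common to all columns, the costs $P_j(\xi_i)$ satisfy (4).

Let $y_j\in\mathbb R^3$ be $-\frac12$ times the vector of coefficients of $\xi,\xi^2,\xi^3$ in $P_j$. Then
$$\|x_i-y_j\|^2=P_j(\xi_i)+\big(\|x_i\|^2-M\xi_i^4\big)+\big(\|y_j\|^2-P_j(0)\big).$$
The last two terms depend only on $i$ and only on $j$, and they are polynomially bounded. Hence an $\varepsilon$-solution for the squared Euclidean cost is a $(\mathrm{poly}\cdot\varepsilon)$-solution for the costs $P_j(\xi_i)$. Taking $\varepsilon=1/\mathrm{poly}$ small enough completes the proof. $\square$
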